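\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cls}{\mathcal C}
\newcommand{\nb}{\mathcal N}
\newcommand{\dfb}{\stackrel{\Delta}{=}}
\DeclareMathOperator{\coe}{coe}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf Consensus Seminorms without Submultiplicativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
If a submultiplicative consensus seminorm is at most $\lambda<1$ on a set of $n\times n$ stochastic matrices, then their products reach consensus at rate $\lambda$. Among classes which are dense in the stochastic matrices, this method is known to stop at the scrambling matrices. This paper determines, for every dense class, how much more is possible without submultiplicativity. For $n\ge3$, explicit seminorms are constructed which are less than one on classes strictly larger than the scrambling class and which guarantee a rate $\lambda^\theta$. The best exponent over all consensus seminorms is shown to be $\theta=1/m$, where $m$ is the number of vertices in a longest walk of a graph on the pairs of agents. Either $m\le n-1$ or no positive exponent is possible, and there are exactly $n!\,(n-1)!/2^{n-1}$ maximal classes of the first kind. Next, the dense classes on which a seminorm can keep the second eigenvalue below one in modulus are characterized. Finally, the least exponent $s$ in a rate of the form $1-c(1-\lambda)^s$ is determined. For matrices with positive diagonals and rooted graphs it is $n-1$.
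\end{abstract}

\section{INTRODUCTION}

The speed of a linear consensus process is the speed at which a product of stochastic matrices approaches a matrix of rank one. A seminorm makes it possible to estimate this speed one factor at a time, without forming any product~\cite{Liu2011,DePasquale2024}. Ofir, Liu, Morse and Anderson~\cite{Source} gave this method a general form: if a submultiplicative consensus seminorm has maximum $\lambda<1$ on a compact set of stochastic matrices, then products of $t$ matrices from the set converge as fast as $\lambda^t$. The standard example is the coefficient of ergodicity, which is less than one exactly on the scrambling matrices.

The method has a known limit. Among coefficients induced by vector norms, the coefficient of ergodicity is the only one bounded by one on all stochastic matrices~\cite{Kuhne1990,Lesanovsky1990}. By~\cite[Theorem 3]{Source}, no submultiplicative consensus seminorm is less than one on a class which properly contains the scrambling matrices. Ofir and Morse~\cite{OfirMorse} extended this to every dense class containing a non-scrambling matrix, and in particular, for $n\ge 3$, to the matrices with positive diagonals and rooted graphs. Both arguments rest on submultiplicativity, and~\cite{Source} closes by asking which ``seminorm-like'' functions can bound the rate of convergence.

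This paper answers that question for consensus seminorms which need not be submultiplicative, on classes which are dense in the stochastic matrices. Such seminorms do pass the scrambling barrier. The price is that $\lambda$ must be replaced by a larger function of $\lambda$, and we find the best exponents in that function for each class. Most of the answer can be read from one directed graph, whose vertices are the pairs of agents. A dense class admits a consensus seminorm which is less than one on the class and
\begin{itemize}
\item is submultiplicative, if and only if the graph has \emph{no arcs};
\item guarantees a rate $\lambda^\theta$, for some $\theta>0$, under arbitrary switching, if and only if the graph has \emph{no cycles};
\item bounds the modulus of the second eigenvalue, if and only if the graph has \emph{no loops}.
\end{itemize}
The first statement is the result of~\cite{Source,OfirMorse}, and the other two are proved here.

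Several earlier ideas are used. The zero-one matrices in our lower bounds are of the kind used by Hajnal~\cite{Hajnal1958} to characterize scrambling. In~\cite{Source,OfirMorse} they multiply a given matrix, whereas here they are averaged with it. Finite graphs whose cycles decide \emph{whether} consensus occurs appear in~\cite{Blondel2014,Chevalier2015}, and the graphs of Section~\ref{sec:order} are a graded variant of these. Norms which bound the spectral radius of a single matrix without being submultiplicative are also classical~\cite{Friedland1984}. Related work on stochastic matrices~\cite{Deutsch1971,Rhodius1989} is discussed in Section~\ref{sec:powers}.

We first say what it means for a seminorm to certify a rate, and define the graph. We then construct seminorms by deleting terms from the coefficient of ergodicity, prove that the exponents they give are optimal, and list the maximal classes to which they apply. Powers of a single matrix are treated next. Finally, we find the best polynomial bound for classes whose graph has a cycle.

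\section{Consensus seminorms and certified rates}\label{sec:defs}

Throughout, $n\ge2$ and $\mathbf n\dfb\{1,\dots,n\}$. The $i$th \emph{row} of the identity matrix is denoted by $e_i$, the indicator column vector of $A\subset\mathbf n$ by $\one_A$, and the vector of ones by $\one$. The matrix $J$ has all entries equal to $1/n$. As in~\cite{Source}, a \emph{consensus seminorm} is a seminorm $|\cdot|$ on the space of real $n\times n$ matrices with equal row sums which vanishes exactly on the matrices whose rows are all the same. It is not assumed to be submultiplicative.

The coefficient of ergodicity of a matrix with equal row sums is
\begin{equation}\label{eq:coe}
\begin{split}
\coe(M)&=\tfrac12\max_{i,j}\|(e_i-e_j)M\|_1\\
&=\max_{i,j}\max_{A\subset\mathbf n}\,(e_i-e_j)M\one_A ,
\end{split}
\end{equation}
where $\|w\|_1=\sum_k|w_k|$. It is the operator norm of the map $w\mapsto wM$ on the space $H$ of row vectors with zero sum, equipped with $\|\cdot\|_1$~\cite{Seneta2006}. Write $\rho(M)$ for the spectral radius of this map. For a stochastic matrix this is the second largest modulus of an eigenvalue, counted with multiplicity.

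The \emph{rate} of a nonempty compact set $\mathcal S$ of stochastic matrices is
\begin{equation*}
\rho(\mathcal S)\dfb\lim_{t\to\infty}\ \max_{S_1,\dots,S_t\in\mathcal S}\coe(S_1\cdots S_t)^{1/t}.
\end{equation*}
This is the joint spectral radius of $\mathcal S$ on $H$. If $\rho(\mathcal S)<\delta<1$, then every product $S_t\cdots S_1$ of matrices from $\mathcal S$ converges to a rank one matrix as fast as $\delta^t$~\cite[Theorem 4]{OfirMorse}. We will use the standard inequalities
\begin{equation}\label{eq:jsr}
\max\rho(S_1\cdots S_m)\le\rho(\mathcal S)^m\le\max\coe(S_1\cdots S_m),
\end{equation}
where both maxima are over $S_1,\dots,S_m\in\mathcal S$.

A \emph{class} is a set of $n\times n$ stochastic matrices, and it is \emph{dense} if every stochastic matrix lies in its closure. Any class containing all positive stochastic matrices is dense. Let $\psi:[0,1]\to[0,1]$ be continuous and nondecreasing. We say that a consensus seminorm \emph{certifies the rate $\psi(\lambda)$ on} a class $\cls$ if $|S|<1$ for all $S\in\cls$, and
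\begin{equation}\label{eq:certify}
\rho(\mathcal S)\le\psi(\lambda),\qquad\lambda\dfb\max_{S\in\mathcal S}|S|,
\end{equation}
for every nonempty compact $\mathcal S\subset\cls$. If~\eqref{eq:certify} is required only when $\mathcal S$ is a single matrix, we say that the rate is certified \emph{for powers}. In this language, the convergence result of~\cite{Source} is that a submultiplicative consensus seminorm which is less than one on $\cls$ certifies the rate $\lambda$.

\subsection{The pair graph}

For a nonnegative matrix $S$, let $\nb_i(S)\dfb\{k:s_{ik}>0\}$. A stochastic matrix is \emph{scrambling} if no two of these sets are disjoint. A \emph{pair} is a two-element subset of $\mathbf n$, and a set $A$ \emph{splits} a pair if it contains exactly one of its elements. We call $A$ a \emph{cut for} $\{i,j\}$ \emph{in} the stochastic matrix $S$ if
\begin{equation*}
(e_i-e_j)S\one_A=\pm1,
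\end{equation*}
that is, if $A$ contains one of $\nb_i(S),\nb_j(S)$ and is disjoint from the other. The complement of a cut is a cut, with the opposite sign.

The \emph{pair graph} $\mathbb G(\cls)$ has the pairs as its vertices. It has an arc $p\to q$ if some matrix in $\cls$ has a cut for $p$ which splits $q$. Equivalently, $\{i,j\}\to q$ is an arc if, for some $S\in\cls$, the sets $\nb_i(S)$ and $\nb_j(S)$ are disjoint and neither contains $q$. Loops are allowed and count as cycles. We write $\mathbb G(S)$ for $\mathbb G(\{S\})$.

The \emph{height} $m(\cls)$ is the supremum of the number of vertices, counted with repetition, in a directed walk of $\mathbb G(\cls)$. It is finite if and only if the graph has no cycle. Since every cut splits some pair, $m(\cls)=1$ if and only if all matrices in $\cls$ are scrambling.

\section{Restricted coefficients of ergodicity}\label{sec:restricted}

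Let $\ell$ assign to each pair a \emph{level} in $\{1,\dots,m\}$. Define
\begin{equation}\label{eq:restricted}
|M|_\ell\dfb\max_{i\ne j}\max_A\,(e_i-e_j)M\one_A,
\end{equation}
where $A$ ranges only over the sets which split some pair of level at most $\ell(\{i,j\})$. Thus~\eqref{eq:restricted} is~\eqref{eq:coe} with some terms deleted.

This quantity is easy to evaluate. For $w=(e_i-e_j)M$ we have $w\one_A=\frac12w(2\one_A-\one)$, and $2\one_A-\one$ is a vector of signs. Maximizing over these signs gives
\begin{equation}\label{eq:explicit}
|M|_\ell=\frac12\max\Big\{|w_k-w_l|+\sum_{h\ne k,l}|w_h|\Big\},
\end{equation}
where the maximum is over all pairs with $\ell(\{k,l\})\le\ell(\{i,j\})$. It can be computed in $O(n^4)$ operations.

\begin{proposition}\label{prop:restricted}
For every level function $\ell$ with values in $\{1,\dots,m\}$, the following hold.
\begin{enumerate}
\item $|\cdot|_\ell$ is a consensus seminorm and $|M|_\ell\le\coe(M)$.
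\item A stochastic matrix $S$ satisfies $|S|_\ell<1$ if and only if $\ell(p)<\ell(q)$ for every arc $p\to q$ of $\mathbb G(S)$.
\item For all stochastic matrices $S_1,\dots,S_m$,
\begin{equation}\label{eq:mstep}
\coe(S_1\cdots S_m)\le\max_t|S_t|_\ell .
\end{equation}
\end{enumerate}
\end{proposition}

Inequality~\eqref{eq:mstep} is what replaces submultiplicativity.

\begin{proof}
The linear functionals in~\eqref{eq:restricted} vanish on matrices with equal rows, and exchanging $i$ and $j$ changes their sign. Their maximum is therefore a seminorm, and it is at most $\coe$. Suppose $|M|_\ell=0$ and take $\{k,l\}=\{i,j\}$ in~\eqref{eq:explicit}. Then $w_i=w_j$ and all other entries of $w$ vanish. Since $w\one=0$, we get $w=0$. This proves the first statement.

For stochastic $S$, the value $|S|_\ell$ equals one exactly when some cut for a pair $p$ splits a pair of level at most $\ell(p)$. This is the second statement.

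For the third, let $\lambda=\max_t|S_t|_\ell$, $P_t=S_tS_{t+1}\cdots S_m$ and $P_{m+1}=I$. We show by downward induction on $t$ that
\begin{equation}\label{eq:induct}
\tfrac12\|(e_i-e_j)P_t\|_1\le\lambda\quad\text{whenever }\ell(\{i,j\})\ge t.
\end{equation}
For $t=m+1$ there is no such pair. Let $t\le m$ and $\ell(\{i,j\})\ge t$, and put
\begin{equation*}
w=(e_i-e_j)S_t,\quad A=\{k:w_k>0\},\quad\sigma=w\one_A .
\end{equation*}
Then $\sigma=\frac12\|w\|_1\le1$, and we may assume $\sigma>0$.

If $A$ splits a pair of level at most $\ell(\{i,j\})$, then $\sigma\le\lambda$ by~\eqref{eq:restricted}. In this case~\eqref{eq:induct} follows from $\|wP_{t+1}\|_1\le\|w\|_1$. Otherwise every pair split by $A$ has level at least $t+1$. We have
\begin{equation*}
w=\sum_{k\in A}\sum_{l\notin A}\frac{w_k|w_l|}{\sigma}\,(e_k-e_l),
\end{equation*}
where the coefficients are nonnegative and sum to $\sigma$. The induction hypothesis now gives $\frac12\|wP_{t+1}\|_1\le\sigma\lambda\le\lambda$. This proves~\eqref{eq:induct}, and the case $t=1$ is~\eqref{eq:mstep}.
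\end{proof}

As an example, let $n=3$, give the pair $\{1,2\}$ level $1$ and the other two pairs level $2$, and consider
\begin{equation*}
S=\frac12\begin{bmatrix}1&1&0\\0&0&2\\1&0&1\end{bmatrix}.
\end{equation*}
Here agents $1$ and $3$ average their values, and state $2$ delays the message from agent $3$ to agent $1$ by one step. The first two rows are orthogonal, so $\coe(S)=1$, while~\eqref{eq:explicit} gives $|S|_\ell=\frac12$. Hence $|\cdot|_\ell$ is less than one on a class which properly contains the scrambling matrices. By~\eqref{eq:jsr} and~\eqref{eq:mstep}, it certifies the rate $\sqrt\lambda$ on that class.

\section{Limits on the exponent}\label{sec:exponent}

This section shows that no consensus seminorm gives a better exponent than a restricted coefficient of ergodicity.

\begin{theorem}\label{thm:exponent}
Let $\cls$ be a dense class and let $\theta>0$. There is a consensus seminorm which certifies the rate $\lambda^\theta$ on $\cls$ if and only if
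\begin{equation*}
m(\cls)\le1/\theta .
\end{equation*}
In that case the seminorm can be taken to be of the form~\eqref{eq:restricted}.
\end{theorem}

With $\theta=1$, the theorem shows that the impossibility results of~\cite{Source,OfirMorse} need only the rate $\lambda$, and not submultiplicativity itself. It also shows that the scrambling barrier remains for every $\theta>\frac12$. By the example above, it is passed at $\theta=\frac12$.

The proof uses two lemmas. The first extends a certificate from the class to its closure.

\begin{lemma}\label{lem:closure}
Suppose $|\cdot|$ certifies the rate $\psi(\lambda)$ on a dense class. Then $|T|\le1$ for every stochastic $T$, and
\begin{equation}\label{eq:closure}
\rho(M_1\cdots M_m)\le\psi\big(\max_t|M_t|\big)^m
\end{equation}
for all $m\ge1$ and all stochastic $M_1,\dots,M_m$. If the rate is certified only for powers, the same holds with $m=1$.
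\end{lemma}

\begin{proof}
For matrices in the class, apply~\eqref{eq:jsr} and~\eqref{eq:certify} to the finite set $\{M_1,\dots,M_m\}$. The general case follows because the seminorm, the spectral radius and $\psi$ are continuous.
\end{proof}

The second lemma concerns the products used in all of our lower bounds. Let $(i_t,j_t,A_t)$, $t=1,\dots,m$, satisfy $i_t\in A_t$ and $j_t\notin A_t$, with $t$ read modulo $m$. Put
\begin{equation*}
d_t=e_{i_t}-e_{j_t},\quad a_t=\one_{A_t},\quad T_t=a_td_{t+1}+\one e_{j_{t+1}} .
\end{equation*}
The matrix $T_t$ is stochastic: its rows indexed by $A_t$ equal $e_{i_{t+1}}$, and its other rows equal $e_{j_{t+1}}$. Given stochastic matrices $S_t$ with $|S_t|<1$, define
\begin{equation}\label{eq:mix}
M_t=(1-\kappa_t\epsilon)T_t+\kappa_t\epsilon S_t,\qquad\kappa_t=\frac1{1-|S_t|},
\end{equation}
and let $P=M_1\cdots M_m$.

\begin{lemma}\label{lem:perturb}
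Suppose $|\cdot|$ is at most one on all stochastic matrices. For all sufficiently small $\epsilon>0$, the matrices $M_t$ are stochastic, $|M_t|\le1-\epsilon$, and
\begin{gather}
\rho(P)=1-\epsilon\sum_{t=1}^m\kappa_t(1-d_tS_ta_{t+1})+O(\epsilon^2),\label{eq:first}\\
\coe(P^k)\le3\rho(P)^k,\qquad k\ge1.\label{eq:power}
\end{gather}
\end{lemma}

\begin{proof}
The bound on $|M_t|$ is the triangle inequality. For $w\in H$ we have $wT_t=(wa_t)d_{t+1}$, and $d_ta_t=1$. Hence at $\epsilon=0$ the matrix $P$ acts on $H$ as the projection $w\mapsto(wa_1)d_1$, which has rank one and norm one.

By the perturbation theory of a simple eigenvalue~\cite[Ch.~II]{Kato}, for small $\epsilon$ the action of $P$ on $H$ is $\mu\Pi+R$, where $\mu$ is real and analytic in $\epsilon$, $\Pi$ is a projection, and $\Pi R=R\Pi=0$. As $\epsilon\to0$, we have $\mu\to1$, $\|\Pi\|\to1$ and $\|R\|\to0$. Thus eventually $\|\Pi\|\le2$ and $\|R\|\le\mu$, so $\rho(P)=\mu$. Since $P^k$ acts as $\mu^k\Pi+R^k$, \eqref{eq:power} follows.

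The derivative of $\mu$ at zero is $d_1\dot P(0)a_1$, where the dot denotes differentiation in $\epsilon$. Now $d_1T_1\cdots T_{t-1}=d_t$, and $wT_{t+1}\cdots T_ma_1=wa_{t+1}$ for $w\in H$. Therefore
\begin{equation*}
d_1\dot P(0)a_1=\sum_{t=1}^m\kappa_t\,d_t(S_t-T_t)a_{t+1}.
\end{equation*}
Since $d_tT_ta_{t+1}=1$, this gives~\eqref{eq:first}.
\end{proof}

Note that when $d_tS_ta_{t+1}=1$, mixing $S_t$ into $T_t$ lowers the seminorm to first order but does not speed up convergence to first order. Each arc of the pair graph supplies one such step.

\textit{Proof of Theorem~\ref{thm:exponent}:}
Suppose $m=m(\cls)\le1/\theta$. Let $\ell(p)$ be the largest number of vertices in a walk of $\mathbb G(\cls)$ ending at $p$. Then $\ell$ takes values in $\{1,\dots,m\}$ and increases along every arc. By Proposition~\ref{prop:restricted} and~\eqref{eq:jsr}, $|\cdot|_\ell$ certifies the rate $\lambda^{1/m}\le\lambda^\theta$ on $\cls$.

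Conversely, suppose $|\cdot|$ certifies the rate $\lambda^\theta$, and let $p_1\to\dots\to p_m$ be any walk in $\mathbb G(\cls)$. Write $p_1=\{i_1,j_1\}$ and $A_1=\{i_1\}$. For $t=1,\dots,m-1$ in turn, choose $S_t\in\cls$ and a cut $A_{t+1}$ for $p_t$ in $S_t$ which splits $p_{t+1}$. After replacing the cut by its complement if necessary, $d_tS_ta_{t+1}=1$. Name the elements of $p_{t+1}$ so that $i_{t+1}\in A_{t+1}$ and $j_{t+1}\notin A_{t+1}$.

Finally let $S_m=J$. Then $\kappa_m=1$ and $d_mS_ma_1=0$, so the sum in~\eqref{eq:first} equals one. Lemmas~\ref{lem:closure} and~\ref{lem:perturb} give
\begin{equation*}
1-\epsilon+O(\epsilon^2)=\rho(P)\le(1-\epsilon)^{m\theta}.
\end{equation*}
Letting $\epsilon\to0$ shows that $m\theta\le1$.
\hspace*{\fill}~\QED

Two features of~\eqref{eq:certify} are needed to go beyond scrambling: the use of the largest seminorm of a factor, and the nonnegativity of the factors. Indeed, let $|\cdot|$ be at most one on stochastic matrices, let $|S|<1$, and let $(e_i-e_j)S\one_A=1$. The stochastic matrix $T=\one_A(e_i-e_j)+\one e_j$ satisfies $(e_i-e_j)ST=e_i-e_j$. Hence no bound of the form $\coe(S_1\cdots S_t)\le C|S_1|\cdots|S_t|$ holds for all stochastic factors. Moreover, for small $\delta>0$ the matrices $(1+2\delta)S-2\delta J$ and $(1-\delta)T+\delta J$ have row sums one and seminorm less than one, yet their product has the eigenvalue $(1+2\delta)(1-\delta)>1$.

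\subsection{Maximal classes}

The pair graph has $\binom n2$ vertices, but a finite height is never more than $n-1$. To see this we describe all classes of finite height.

A \emph{merging sequence} is a sequence $\pi=(\pi_0,\dots,\pi_{n-1})$ of partitions of $\mathbf n$ in which $\pi_0$ consists of singletons and each later partition is obtained by merging two blocks of the previous one. The number of merging sequences is
\begin{equation*}
\prod_{k=2}^n\binom k2=\frac{n!\,(n-1)!}{2^{n-1}}.
\end{equation*}
Let $\ell_\pi(p)$ be the least $t$ such that $p$ lies in a block of $\pi_t$. This function takes every value in $\{1,\dots,n-1\}$ and determines $\pi$. Let $\cls_\pi$ be the class of stochastic matrices $S$ with $|S|_{\ell_\pi}<1$. It contains all scrambling matrices.

\begin{theorem}\label{thm:maximal}
A class has finite height if and only if it is contained in some $\cls_\pi$. Each $\cls_\pi$ has height $n-1$, and $\cls_\pi\subset\cls_\tau$ only if $\pi=\tau$. Consequently, among the dense classes on which some consensus seminorm certifies a rate $\lambda^\theta$ with $\theta>0$, exactly $n!\,(n-1)!/2^{n-1}$ are maximal, and the best exponent on each of them is $1/(n-1)$.
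\end{theorem}

\begin{proof}
By Proposition~\ref{prop:restricted}, $\ell_\pi$ increases along the arcs of $\mathbb G(\cls_\pi)$. Hence $\cls_\pi$ and its subclasses have height at most $n-1$.

Let $\cls$ have finite height, and list all pairs as $p_1,p_2,\dots$ so that every arc of $\mathbb G(\cls)$ points forward. Add these pairs one at a time as edges of an undirected graph on $\mathbf n$, starting with no edges. The distinct partitions into connected components which arise form a merging sequence $\pi$. Let $\pi_t$ be the partition just after $p_h$ is added, so that $\ell_\pi(p_h)\le t$, and let $A$ be a cut for $p_h$ in some $S\in\cls$. There is an arc from $p_h$ to \emph{every} pair split by $A$, so $A$ splits none of $p_1,\dots,p_h$. Thus $A$ is a union of blocks of $\pi_t$, and every pair split by $A$ has level greater than $t$. Proposition~\ref{prop:restricted} gives $\cls\subset\cls_\pi$.

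We next show that $p\to q$ is an arc of $\mathbb G(\cls_\pi)$ whenever $\ell_\pi(p)<\ell_\pi(q)$. Write $p=\{i,j\}$ and $t=\ell_\pi(p)$, and let $A$ be a block of $\pi_t$ which splits $q$. Let $S$ have row $i$ uniform on $A$, row $j$ uniform on the complement of $A$, and all other rows uniform on $\mathbf n$. The only cuts in $S$ are $A$ and its complement, and they are cuts only for $p$. They split only pairs of level greater than $t$. Hence $S\in\cls_\pi$, and $S$ provides the arc.

It follows that every pair $p$ occupies position $\ell_\pi(p)$ in some walk of $\mathbb G(\cls_\pi)$ with $n-1$ vertices. In particular $m(\cls_\pi)=n-1$. If $\cls_\pi\subset\cls_\tau$, then $\ell_\tau$ increases along this walk, which forces $\ell_\tau(p)=\ell_\pi(p)$. Thus $\tau=\pi$. The last assertion now follows from Theorem~\ref{thm:exponent}.
\end{proof}

\section{Powers of a single matrix}\label{sec:powers}

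Without switching, only the loops of the pair graph matter. Let $\mathcal L$ be the class of stochastic matrices $S$ for which $\mathbb G(S)$ has no loop. Explicitly, $S\in\mathcal L$ if and only if
\begin{equation}\label{eq:L}
s_{ii}s_{ij}+s_{ji}s_{jj}>0
\end{equation}
whenever rows $i$ and $j$ are orthogonal. In that case exactly one of $s_{ii}$ and $s_{jj}$ is positive. So a matrix in $\mathcal L$ with a positive diagonal is scrambling. Define
\begin{equation}\label{eq:star}
|M|_*\dfb\frac12\max_{i\ne j}\ \max_{\substack{\|z\|_\infty\le1\\|z_i+z_j|\le3/2}}(e_i-e_j)Mz ,
\end{equation}
where $z$ is real. The admissible $z$ include all sign vectors with $z_i\neq z_j$. As in Proposition~\ref{prop:restricted}, it follows that $|\cdot|_*$ is a consensus seminorm which is at most $\coe$.

\begin{theorem}\label{thm:powers}
For a dense class $\cls$, the following are equivalent.
\begin{enumerate}
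\item $\cls\subset\mathcal L$.
\item $\rho(S)\le|S|_*<1$ for all $S\in\cls$.
\item For some $\theta>0$, some consensus seminorm certifies the rate $\lambda^\theta$ for powers on $\cls$.
\end{enumerate}
\end{theorem}

The eigenvalue estimate below is in the spirit of Deutsch and Zenger~\cite{Deutsch1971}, who localized the eigenvalues of stochastic matrices by fields of values of seminorms. Also, Rhodius~\cite{Rhodius1989} studied a class of ``almost scrambling'' matrices which may coincide with $\mathcal L$; we have not been able to compare the definitions. We therefore claim no priority for the class $\mathcal L$ or for the existence of an eigenvalue bound on it. The point of the theorem is that no consensus seminorm does this on a larger class.

\begin{proof}
Let $S$ be stochastic. The action of $S$ on $H$ is dual to its action on column vectors modulo $\one$. Hence $Sx=\mu x+\beta\one$ for a nonconstant $x\in\mathbb C^n$ and scalars $\mu,\beta$ with $|\mu|=\rho(S)$. Choose $i,j$ to maximize $|x_i-x_j|$. After multiplying $x$ by a complex number and adding a multiple of $\one$, we may assume
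\begin{equation*}
|x_i-x_j|=2,\quad\mu(x_i-x_j)=2|\mu|,\quad x_i+x_j=0 .
\end{equation*}
For every $k$, the parallelogram law gives
\begin{equation*}
2|x_k|^2+2=|x_k-x_i|^2+|x_k-x_j|^2\le8 .
\end{equation*}
So the entries of $y=\operatorname{Re}x$ lie in $[-\sqrt3,\sqrt3]$, and any two differ by at most $2$. There is therefore a real $b$ with $|b|\le\sqrt3-1$ such that $z=y+b\one$ satisfies $\|z\|_\infty\le1$. Since $|z_i+z_j|=2|b|<\frac32$ and $(e_i-e_j)Sz=2|\mu|$, we obtain $\rho(S)\le|S|_*$.

If $|S|_*=1$, then for some $i\ne j$ an admissible $z$ equals $1$ on $\nb_i(S)$ and $-1$ on $\nb_j(S)$. These sets are then disjoint, and neither contains $\{i,j\}$ because $|z_i+z_j|<2$. Thus $S\notin\mathcal L$. So the first statement implies the second, which clearly implies the third.

Now assume the third statement, and suppose some $S\in\cls$ has a loop at $\{i,j\}$. Then $(e_i-e_j)S\one_A=1$ for a set $A$ which splits $\{i,j\}$. If $i\in A$, apply Lemma~\ref{lem:perturb} with $m=1$, the triple $(i,j,A)$ and $S_1=S$. If $j\in A$, apply it with $m=2$, the triples $(i,j,\mathbf n\setminus A)$ and $(j,i,A)$, and $S_1=S_2=S$. In the second case $T_1=T_2$, so in both cases $P=M_1^m$. Also, in both cases the sum in~\eqref{eq:first} vanishes. Hence $\rho(M_1)=1-O(\epsilon^2)$, whereas Lemma~\ref{lem:closure} gives $\rho(M_1)\le(1-\epsilon)^\theta$. This is impossible for small $\epsilon$.
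\end{proof}

\section{Classes of infinite height}\label{sec:order}

When the pair graph has a cycle, a seminorm may still certify a rate of the form $1-c(1-\lambda)^s$. This section determines the least possible $s$. Roughly speaking, it is the number of consecutive factors from the class which are needed to undo the effect of the matrices $T_t$.

For an integer $r\ge1$, let $V_r$ be the finite set of vectors in $\mathbb Z^n$ with largest entry $r$ and smallest entry $-r$. For $v,u\in V_r$, say that a nonnegative matrix $S$ \emph{carries $v$ to $u$} if, whenever $s_{ik}>0$,
\begin{equation}\label{eq:carry}
\begin{aligned}
v_i\ge2\ &\Longrightarrow\ u_k\ge v_i-1,\\
v_i\le-2\ &\Longrightarrow\ u_k\le v_i+1 .
\end{aligned}
\end{equation}
Let $\mathbb H_r(\cls)$ be the graph on $V_r$ with an arc $v\to u$ whenever some matrix in $\cls$ carries $v$ to $u$. Note that $v\to u$ is an arc if and only if $-v\to-u$ is. The \emph{order} $r(\cls)$ of a nonempty class is the supremum of those $r$ for which $\mathbb H_r(\cls)$ has a cycle. It is at least one, since~\eqref{eq:carry} is vacuous for $r=1$.

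\begin{theorem}\label{thm:order}
Let $\cls$ be a dense class and let $s>0$ be real. There are a constant $c\in(0,1]$ and a consensus seminorm which certifies the rate $1-c(1-\lambda)^s$ on $\cls$ if and only if $s\ge r(\cls)$.
\end{theorem}

In particular, if any exponent is possible then there is a least one, and it is an integer.

\begin{proof}
\emph{Necessity.} Suppose $|\cdot|$ certifies a rate $\psi(\lambda)$ on $\cls$. Let $v^1\to\dots\to v^m\to v^1$ be a cycle of $\mathbb H_r(\cls)$, and let $S_t\in\cls$ carry $v^t$ to $v^{t+1}$. Choose indices $i_t$ and $j_t$ at which $v^t$ equals $r$ and $-r$, and let $A_t$ be the set on which $v^t$ is positive. Define $M_t$ and $P$ by~\eqref{eq:mix}, and put $\kappa=\max_t\kappa_t$.

The matrix $P^k$ is the expectation of a random product $X$ of $km$ independent factors, the $t$th of which is $S_t$ with probability $\kappa_t\epsilon$ and $T_t$ otherwise. With probability at least $1-km(\kappa\epsilon)^r$, the first alternative is never chosen $r$ times in a row. Suppose this event occurs. Consider the product of the first $t$ factors, and let $b\le r-1$ be the length of its final run of $S$-factors. We claim that its row $i_1$ is supported where $v^{t+1}\ge r-b$, and its row $j_1$ where $v^{t+1}\le-(r-b)$. This follows by induction on $t$. A $T$-factor moves the two supports to the single indices at which the next vector was chosen to equal $r$ and $-r$. An $S$-factor can follow only when $r-b\ge2$, and then~\eqref{eq:carry} applies.

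Thus $d_1Xa_1=1$ on this event, while $d_1Xa_1\ge-1$ always. Therefore
\begin{equation*}
\coe(P^k)\ge d_1P^ka_1\ge1-2km(\kappa\epsilon)^r .
\end{equation*}
Take $k=\lfloor1/(4m(\kappa\epsilon)^r)\rfloor$. Then~\eqref{eq:power} gives $\rho(P)\ge6^{-1/k}=1-O(\epsilon^r)$. By Lemma~\ref{lem:closure},
\begin{equation}\label{eq:orderlower}
\psi(1-\epsilon)\ge\rho(P)^{1/m}\ge1-O(\epsilon^r).
\end{equation}
For $\psi(\lambda)=1-c(1-\lambda)^s$ this forces $s\ge r$.

\emph{Sufficiency.} Let $r=r(\cls)$ be finite. It is enough to treat $s=r$. A \emph{pattern} is a zero-one matrix with no zero row. For a pattern $Q$ having two orthogonal rows, let $\phi_Q(M)$ be the average of
\begin{equation}\label{eq:phi}
\tfrac12(e_i-e_j)M\big(\one_{\nb_i(Q)}-\one_{\nb_j(Q)}\big)
\end{equation}
over all ordered $(i,j)$ for which rows $i$ and $j$ of $Q$ are orthogonal. For stochastic $S$, each term lies in $[-1,1]$. Hence $\phi_Q(S)=1$ implies $\nb_i(S)\subset\nb_i(Q)$ for all such $(i,j)$, and $\phi_Q(S)=-1$ implies $\nb_i(S)\subset\nb_j(Q)$ for all such $(i,j)$. Call $Q$ \emph{excluded} if $\phi_Q$ takes neither of the values $\pm1$ on $\cls$, and define
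\begin{equation*}
|M|_\cls\dfb\max\Big(\big\{\tfrac12\coe(M)\big\}\cup\big\{\pm\phi_Q(M):Q\text{ excluded}\big\}\Big).
\end{equation*}
This is a consensus seminorm. As there are finitely many patterns, it is less than one on $\cls$.

Fix $\lambda\in[0,1)$ and put $\eta=(1-\lambda)/(2n)$. For stochastic $S$, let $Q(S)$ be the pattern marking the entries of $S$ which are at least $\eta$. Each row of $S$ has mass less than $(1-\lambda)/2$ on unmarked entries. We claim that if $|S|_\cls\le\lambda$ and $Q=Q(S)$ carries $v$ to $u$, where $v,u\in V_{r+1}$, then $v\to u$ or $v\to-u$ is an arc of $\mathbb H_{r+1}(\cls)$.

To prove this, choose $i,j$ with $v_i=r+1$ and $v_j=-(r+1)$. By~\eqref{eq:carry}, each row $h$ of $Q$ with $v_h\ge2$ is orthogonal to row $j$, and each row $h$ with $v_h\le-2$ is orthogonal to row $i$. In particular $\phi_Q$ is defined. Every term~\eqref{eq:phi} exceeds $\lambda$ at $M=S$, so $Q$ is not excluded. Thus $\phi_Q(\tilde S)=\pm1$ for some $\tilde S\in\cls$. If the sign is positive, then $\tilde S$ carries $v$ to $u$. If it is negative and $v_h\ge2$, then $\nb_h(\tilde S)\subset\nb_j(Q)$, and on this set $-u\ge r\ge v_h-1$. The case $v_h\le-2$ is symmetric, so $\tilde S$ carries $v$ to $-u$. The claim follows.

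Let $L$ be the number of elements of $V_{r+1}$, and let $S_1,\dots,S_L$ be stochastic with $|S_t|_\cls\le\lambda$. Call $k_0,\dots,k_t$ a \emph{route} if entry $(k_{h-1},k_h)$ of $S_h$ is at least $\eta$ for $h=1,\dots,t$. Its \emph{cost} is the number of these entries which are less than $1/n$. Fix $i\ne j$. Let $\alpha_t(k)$ and $\beta_t(k)$ be the least costs of routes of length $t$ to $k$ from $i$ and from $j$, with the value $\infty$ if there is no route.

Suppose that there are no $t\le L$ and $k$ for which both costs are at most $r$. For $0\le t\le L$ define
\begin{equation*}
v^t_k=\begin{cases}
r+1-\alpha_t(k),&\alpha_t(k)\le r,\\
\beta_t(k)-r-1,&\beta_t(k)\le r,\\
0,&\text{otherwise.}
\end{cases}
\end{equation*}
Every row of a stochastic matrix has an entry which is at least $1/n$, so routes of cost zero exist and $v^t\in V_{r+1}$. Extending a route by one step adds at most one to its cost, so $Q(S_t)$ carries $v^{t-1}$ to $v^t$. By the claim, after changing the signs of some $v^t$ we obtain a walk with $L$ arcs in $\mathbb H_{r+1}(\cls)$. Such a walk contains a cycle, contrary to $r=r(\cls)$.

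Hence, for some $t\le L$, rows $i$ and $j$ of $S_1\cdots S_t$ are both at least $n^{-L}\eta^r$ in a common column. Further stochastic factors on the right do not increase the $\ell_1$ distance between these rows. Since $i$ and $j$ were arbitrary,
\begin{equation*}
\coe(S_1\cdots S_L)\le1-n^{-L}\eta^r .
\end{equation*}
By~\eqref{eq:jsr}, the rate $1-c(1-\lambda)^r$ is certified with $c=n^{-L}(2n)^{-r}/L$.
\end{proof}

\subsection{Special case: rooted graphs and Sarymsakov matrices}

Let $\mathcal R$ be the class of stochastic matrices with positive diagonals and rooted graphs. Write $\nb_A(S)=\bigcup_{i\in A}\nb_i(S)$, and let $\#$ denote cardinality. A stochastic matrix, or a pattern, is \emph{Sarymsakov} if for all disjoint nonempty $A,B\subset\mathbf n$, the sets $\nb_A(S)$ and $\nb_B(S)$ either intersect or together have more than $\#A+\#B$ elements. Starting from two singletons and counting shows that a product of $n-1$ such matrices has no orthogonal rows. The class $\mathcal K$ of stochastic Sarymsakov matrices contains $\mathcal R$; see~\cite{OfirMorse}.

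It also contains $\mathcal L$. Indeed, let $S\in\mathcal L$ and let $\nb_A(S)$ and $\nb_B(S)$ be disjoint. For each $i\in A$ and $j\in B$, exactly one of $s_{ii},s_{jj}$ is positive. So the diagonal is positive on all of one set, say $A$, and zero on the other. By~\eqref{eq:L}, $A\cup B\subset\nb_A(S)$, and $\nb_B(S)$ contributes at least one more element.

For these three classes the seminorm and the constant can be made simpler. Define
\begin{equation*}
|M|_{\mathcal K}\dfb\frac12\max\Big(\frac1{\#A}\sum_{i\in A}e_i-\frac1{\#B}\sum_{j\in B}e_j\Big)Mz,
\end{equation*}
where the maximum is over disjoint nonempty $A,B$ and over $z\in\{-1,0,1\}^n$ with at most $\#A+\#B$ nonzero entries. Taking $A$ and $B$ to be singletons shows that this is a consensus seminorm.

\begin{corollary}\label{cor:rooted}
Each of $\mathcal R$, $\mathcal L$ and $\mathcal K$ has order $n-1$. On each of them, $|\cdot|_{\mathcal K}$ certifies the rate
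\begin{equation}\label{eq:rooted}
1-\frac1{n-1}\Big(\frac{1-\lambda}{2n}\Big)^{n-1},
\end{equation}
and no consensus seminorm certifies a rate $1-c(1-\lambda)^s$ with $c>0$ and $0<s<n-1$. For $\mathcal R$ and $\mathcal K$, no such rate can be certified even for powers.
\end{corollary}

For $n\ge3$, this strengthens~\cite[Theorem 1]{OfirMorse}: submultiplicativity is not assumed, switching is not needed, and the best exponent is identified. For $\mathcal L$, comparison with Theorem~\ref{thm:powers} shows that switching raises the exponent from $1$ to $n-1$.

\begin{proof}
A stochastic $S$ has $|S|_{\mathcal K}=1$ exactly when, for some $A$ and $B$, an admissible $z$ equals $1$ on $\nb_A(S)$ and $-1$ on $\nb_B(S)$. Thus $|S|_{\mathcal K}<1$ if and only if $S\in\mathcal K$. Suppose $|S|_{\mathcal K}\le\lambda<1$, and define $\eta$ and $Q=Q(S)$ as above. If $Q$ violated the Sarymsakov condition at $A,B$, then $z=\one_{\nb_A(Q)}-\one_{\nb_B(Q)}$ would give $|S|_{\mathcal K}>\lambda$. So $Q$ is Sarymsakov. A product of $n-1$ such matrices $S$ therefore has coefficient of ergodicity at most $1-\eta^{n-1}$, and~\eqref{eq:rooted} follows from~\eqref{eq:jsr}. All three classes are dense, so by Theorem~\ref{thm:order} their orders are at most $n-1$.

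For the lower bound put $r=n-1$, and let $v\in V_r$ have entries $-r,1,2,\dots,r$ in this order. The matrix with $s_{11}=1$ and $s_{k,k-1}=s_{kk}=\frac12$ for $k\ge2$ belongs to $\mathcal R\subset\mathcal K$ and carries $v$ to itself. This is a cycle with $m=1$, so the proof of~\eqref{eq:orderlower} uses only certification for powers.

For $\mathcal L$, let $v$ be any rearrangement of $-r,1,\dots,r$, with $v_j=-r$ and $v_h=1$. Choose a stochastic $S$ with $\nb_j(S)=\{h\}$, $\nb_h(S)=\mathbf n$, and $\nb_i(S)=\{i,j\}$ for $i\ne j,h$. Its only orthogonal rows are $i$ and $j$ with $i\ne j,h$, and these satisfy~\eqref{eq:L}. So $S\in\mathcal L$. It carries $v$ to the vector $u$ with $u_j=r$, $u_h=-r$, and $u_i=v_i-1$ for $i\ne j,h$. This is again a rearrangement of $-r,1,\dots,r$, so the step can be repeated indefinitely and $\mathbb H_r(\mathcal L)$ has a cycle. Theorem~\ref{thm:order} completes the proof.
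\end{proof}

\section{CONCLUSIONS}

A single consensus seminorm can bound the rate of convergence on classes larger than the scrambling matrices, provided that it is not required to be submultiplicative and that the rate $\lambda$ is relaxed. For dense classes, the best exponent in a rate $\lambda^\theta$ is the reciprocal of the height, and the best exponent in a rate $1-c(1-\lambda)^s$ is the order. Both depend only on the zero patterns which occur in the class.

Two questions remain. We have not optimized the constants $c$ in Section~\ref{sec:order}, nor given an efficient way to evaluate the seminorms defined there. Also, our lower bounds use density to gain access to the matrices $T_t$. When communication is confined to a fixed network these matrices may be unavailable, and it would be useful to know how the best exponents then depend on the network.

\end{document}
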